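# Linear piecewise-deterministic Markov processes with any number of generally-distributed families of events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study piecewise-deterministic Markov processes in which a linear flow is interrupted by resets from $m$ independent renewal processes, whose intervals have densities and finite means. Soltani and Singh computed the first two steady-state moments for $m=1$ and left $m\ge2$ open. For every $m$, and every order up to which the resets preserve polynomial degree, we give a spectral condition for convergence of the moments and an exact formula for their limit. The matrices need not commute, and the intervals may be unbounded. For even orders or nonnegative states, we prove converses for timers started in equilibrium. If each tail has an exponential decay rate, possibly zero or infinite, the condition is necessary and sufficient for exponentially fast convergence to a limit independent of the initial state. For bounded and phase-type intervals, and gamma or Weibull intervals of shape at least one, it is necessary and sufficient for such convergence at any speed. For triangular systems with nonnegative reset diagonals, the condition becomes explicit and the formula becomes a finite sum of integrals. Even there, computing the mean is #P-hard when $m$ is part of the input. As an illustration, we find the noise in the level of a protein whose burst times and cell-division times are both generally distributed.

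## I. INTRODUCTION

Piecewise-deterministic Markov processes (PDMPs) describe systems whose smooth evolution is broken by random events, such as transmissions in a control network or divisions of a cell [2]. When the flow and the resets are linear and all events are Poisson, the moments obey a closed system of ordinary differential equations. Events with memory destroy this simple description.

Soltani and Singh [1] combined Poisson resets with one family of resets at generally-distributed intervals. They derived the steady-state mean and second moments, proposed eigenvalue tests for their finiteness, and left several generally-distributed families for future work. The difficulty is that an event of one family does not restart the others, so the events no longer cut the process into independent cycles.

Much is known for a single renewal process. This includes mean-square stability tests [3], timer-dependent coefficients [4], and moment Lyapunov exponents of scalar switching diffusions [5]. Assefa, Keller-Ressel and Palmowski [6] obtain renewal equations for moments of all orders, building on the theory of polynomial processes [7]. For several renewal processes, the closest result is due to Antunes, Hespanha and Silvestre [8]. They show that mean exponential stability is equivalent to an integral operator having spectral radius below one, and we take from them the idea of using such an operator. Their result concerns the second moment of an unforced system and, to our knowledge, intervals with bounded support.

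Here we treat forced systems with noisy resets, any number of families, moments of any order, and unbounded intervals, including heavy-tailed ones. Unbounded intervals bring a new effect. Some families can stay silent for a long time, so stability depends on every subsystem obtained by switching families off. Theorem 1 identifies this dependence exactly and gives the steady-state moments. For even orders or nonnegative states, Theorem 2 reduces the test to a bound on the flow and one spectral radius, and proves its necessity under stated tail assumptions. Theorem 3 makes the test and the formula explicit for triangular systems. We first formulate the model, then state these results, and finally apply them to gene expression.

## II. MODEL FORMULATION

The state $x$ lies in $D$, where $D=\mathbb R^n$ or $D=\mathbb R^n_+$. Fix an order $k\ge1$. Let $\mu=\mu(x)\in\mathbb R^d$ be the column of all monomials in $x$ of degrees $1,\dots,k$, ordered by degree. Expectation is written $\langle\cdot\rangle$. The model has three parts.

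1. **Continuous dynamics.** Between events,
$$\dot x=\hat a_0+A_0x, \tag{1}$$
and this flow leaves $D$ invariant.

2. **Exponentially-distributed resets.** Finitely many families of events arrive as Poisson processes.

3. **Generally-distributed resets.** For each $i\in M=\{1,\dots,m\}$, family $i$ has independent intervals distributed as $T_i>0$. They have density $f_i$, survival function $\bar F_i$ and finite mean $1/\lambda_i$.

All the event processes are independent. At an event, the new state $x_+\in D$ is drawn from a law that depends only on the family and on the current state $x$. We assume that $\langle|x_+|^k\rangle\le C(1+|x|^k)$. We also assume that each monomial of degree $j\le k$ in $x_+$ has a mean that is a polynomial of degree at most $j$ in $x$. For $k\le2$ this includes the noisy resets of [1]. For general $k$ it includes random affine maps whose coefficients have finite $k$th moments.

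At an event of family $i\in M$ we therefore have
$$\langle\mu_+\rangle=J_i\mu+R_i, \tag{2}$$
and between such events
$$\frac{d\langle\mu\rangle}{dt}=\hat a+A\langle\mu\rangle. \tag{3}$$
The Poisson families are absorbed into (3): one with rate $h$ and coefficients $(J,R)$ adds $h(J-I)$ to $A$ and $hR$ to $\hat a$. The matrices $A$ and $J_i$ are block lower triangular. A superscript $[j]$ denotes the diagonal block of degree $j$, or an object built from those blocks.

## III. DERIVING STATISTICAL MOMENTS

Give each family $i\in M$ a countdown timer $\tau_i(t)>0$, equal to the time remaining until its next event. Timers start in the set $\mathcal T$ of positive vectors with distinct entries, and almost surely stay there. Their equilibrium density is
$$p(\tau)=\prod_{i\in M}\lambda_i\bar F_i(\tau_i). \tag{4}$$
Let $p_i$ be the same product with its $i$th factor replaced by $f_i(\tau_i)$. Subscripts on $\langle\cdot\rangle$ specify initial conditions. Let $\Phi(s,t)$ be the random transition matrix of $\dot y=Ay$ with jumps $y\mapsto J_iy$ at the generally-distributed events in $(s,t]$.

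Call $\beta\in[0,\infty)^m$ *admissible* if $\langle e^{\beta_iT_i}\rangle<\infty$ for all $i$. The choice $\beta=0$ is always admissible. Write
$$W(\tau)=e^{\beta\cdot\tau},\qquad \beta(S)=\sum_{i\in S}\beta_i,\qquad S^c=M\setminus S .$$
Let $X$ be the Banach space of Borel functions $v:\mathcal T\to\mathbb C^{1\times d}$ with finite norm $\|v\|=\sup|v|/W$. Define
$$
(K(s)v)(\tau)=\big\langle v(\tau-\tau_i\mathbf 1+T_i\mathbf e_i)\big\rangle\, J_i\,e^{(A-sI)\tau_i},\qquad
B(\tau)=\int_0^{\tau_i}e^{At}dt, \tag{5}
$$
where $\tau_i$ is the smallest timer, $\mathbf 1$ is the vector of ones and $\mathbf e_i$ is the $i$th unit vector. Thus $K=K(0)$ advances the system by one event. Operators act on matrix-valued functions row by row.

For $S\subseteq M$, *subsystem $S$* is obtained by deleting the families in $S^c$. Its objects carry a subscript $S$. A *mode* of $S\ne\emptyset$ is a number $s\in\mathbb C$ for which $v=K_S(s)v$ has a nonzero solution in $X_S$. The modes of $\emptyset$ are the eigenvalues of $A$.

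### A. Steady-state mean level

We say that the moments *forget the initial state uniformly* if, for some $\varepsilon(t)\to0$,
$$
\big|\langle v(\tau(t))\mu(t)\rangle_{x,\tau}-\langle v(\tau(t))\mu(t)\rangle_{x',\tau}\big|
\le\varepsilon(t)\,\|v\|\,W(\tau)\,|\mu(x)-\mu(x')| \tag{6}
$$
for all $v\in X$, $\tau\in\mathcal T$ and $x,x'\in D$. The next theorem concerns the mean when $k=1$, but holds for every $k$.

**Theorem 1.** *Let $\beta$ be admissible. Then (6) holds if and only if*
$$\operatorname{Re}s<\beta(S^c)\quad\text{for every }S\subseteq M\text{ and every mode }s\text{ of }S. \tag{7}$$
*In this case, for every initial state and every law of the initial timers with $\langle W\rangle<\infty$,*
$$
\overline{\langle\mu\rangle}\equiv\lim_{t\to\infty}\langle\mu(t)\rangle
=\int V(\tau)\hat a\,p(\tau)d\tau+\sum_{i\in M}\lambda_i\int V(\tau)R_i\,p_i(\tau)d\tau, \tag{8}
$$
*where $V$ is the unique matrix function with rows in $X$ that solves*
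$$V=B+KV. \tag{9}$$
*The convergence is exponentially fast when the timers start in equilibrium.*

The proof splits the evolution over a long time window into two cases. If some family stays silent, the system behaves as a subsystem. If every family fires, the timers acquire a density, and this gives compactness. Induction on $m$ then yields (7). The structure parallels the Hunziker–van Winter–Zhislin theorem for many-body operators [9]. Details are in Appendix B.

For $m=1$, equation (9) gives $V(\tau)=B(\tau)+\langle B(T)\rangle(I-J\langle e^{AT}\rangle)^{-1}Je^{A\tau}$. With $\tau$ distributed according to $p$, we have $\lambda\langle B(T)\rangle=\langle e^{A\tau}\rangle$, so (8) becomes the formula of [1]:
$$
\overline{\langle\mu\rangle}=\langle e^{A\tau}\rangle\big(I-J\langle e^{AT}\rangle\big)^{-1}\big(R+J\langle B(T)\rangle\hat a\big)+\langle B(\tau)\rangle\hat a .
$$
Condition (7) then says that the eigenvalues of $A$ have real part below $\beta$ and that
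$$\det\big(I-J\langle e^{(A-sI)T}\rangle\big)\ne0\qquad\text{for }\operatorname{Re}s\ge0. \tag{10}$$

This differs from the test $\rho(J\langle e^{AT}\rangle)<1$ stated in [1], where $\rho$ is the spectral radius. Two scalar examples show that the earlier test needs further hypotheses.

- If $A=0$, $J=-2$, $R=0$ and $T$ is a unit exponential, then $d\langle x\rangle/dt=\hat a-3\langle x\rangle$. The mean converges although the test fails.
- If $A=J=R=0$, $\hat a=1$ and $\langle T^2\rangle=\infty$, the state is eventually the time since the last event. The mean diverges although the test holds.

### B. Steady-state noise level and higher-order moments

We say that the moments *reach a steady state* if, with timers in equilibrium, $\langle\mu(t)\rangle$ has a finite limit that is the same for all initial states. This notion involves neither weights nor test functions.

Let $\kappa_i=\sup\{b\ge0:\langle e^{bT_i}\rangle<\infty\}\in[0,\infty]$ and $\kappa(S)=\sum_{i\in S}\kappa_i$. Call the tail of family $i$ *regular* if $-t^{-1}\log\bar F_i(t)\to\kappa_i$. Bounded, phase-type, gamma, Weibull, lognormal and Pareto laws all have regular tails. Define
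$$\Lambda_S=\limsup_{t\to\infty}\frac1t\log\big|\langle\Phi_S^{[k]}(0,t)\rangle_p\big|,$$
and call a proper subset $S$ *borderline* if $\Lambda_S=\kappa(S^c)$.

**Theorem 2.** *Suppose that $k$ is even or that $D=\mathbb R^n_+$. Consider the condition that, for some admissible $\beta$,*
$$\max\operatorname{Re}\operatorname{eig}A^{[k]}<\beta(M)\qquad\text{and}\qquad\rho(K^{[k]})<1. \tag{11}$$

*(a) Without any tail assumption, (11) implies (7) for the same $\beta$. All moments up to order $k$ then converge to (8), and $V=\sum_{r\ge0}K^rB$, where the series converges geometrically.*

*(b) If all tails are regular, the moments reach a steady state exponentially fast if and only if (11) holds.*

*(c) Suppose that all tails are regular and that at least one of the following holds:*

- *(i) each family has $\kappa_i=\infty$ or $\inf_{t\ge0}e^{\kappa_it}\bar F_i(t)>0$;*
- *(ii) no proper subset is borderline.*

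*Then the moments reach a steady state if and only if (11) holds.*

The proof uses the fact that the blocks of degree $k$ preserve nonnegative forms. This turns the $2^m$ conditions in (7) into (11), controls the lower degrees, and upgrades convergence in equilibrium to uniform exponential decay. See Appendix C.

Assumption (i) covers bounded and phase-type laws, and gamma and Weibull laws of shape at least one. For these laws the criterion has no exceptional case. For $m=1$, the operator $K^{[k]}$ has finite rank and $\rho(K^{[k]})=\rho(J^{[k]}\langle e^{A^{[k]}T}\rangle)$. With $k=2$, this is a matrix test of the kind given in [1, Theorem 2].

*Remark.* Suppose that the off-diagonal entries of $A$ and all entries of $\hat a$, $J_i$ and $R_i$ are nonnegative. Start from $x(0)=0$ with timers in equilibrium. Then (8) holds in $[0,\infty]$ with $V=\sum_rK^rB$ for all densities, including borderline cases. This follows from Tonelli's theorem and (23) below.

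### C. Explicit formulas for triangular systems

Suppose now that $A$ and all $J_i$ are lower triangular, with diagonal entries $a_l$ and $c_{il}\ge0$, respectively. Every scalar model on $\mathbb R_+$ has this form. Define
$$\theta_i(c)=\inf\{s>-\kappa_i:\ c\langle e^{-sT_i}\rangle<1\}.$$
This inverse-transform expression is familiar from large deviations of counting processes [10].

Set $G_0=[\hat a\ \ A]$ and $G_i=[R_i\ \ J_i]$, with columns numbered from $0$. Consider a chain $0=l_0<l_1<\dots<l_q=l$, labels $\sigma_1,\dots,\sigma_q\in\{0,\dots,m\}$, and times $t_1<\dots<t_q<t_{q+1}=0$.

Put family $i$ in equilibrium on the whole line. Let $g_i(t)$ be the joint density for it to have an event at each $t_j$ with $\sigma_j=i$, weighted by a factor $c_{il_j}$ for each of its events in $(t_j,t_{j+1})$, $j=1,\dots,q$. If no label equals $i$, then $g_i$ is the mean of this weight. Each $g_i$ involves only the density $f_i$.

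In particular, suppose that all $c_{il}=1$ and that some label equals $i$. Then $g_i=\lambda_i\prod u_i(\Delta)$, where $u_i=\sum_{r\ge1}f_i^{*r}$ is the renewal density and $\Delta$ runs over the gaps between successive times labeled $i$.

**Theorem 3.** *For such a triangular system, (7) holds for some admissible $\beta$ if and only if*
$$a_l+\sum_{i\in M}\theta_i(c_{il})<0,\qquad l=1,\dots,d. \tag{12}$$
*In this case*
$$
\overline{\langle\mu_l\rangle}=\sum\ \prod_{j=1}^q(G_{\sigma_j})_{l_jl_{j-1}}
\int_{t_1<\dots<t_q<0}e^{\sum_ja_{l_j}(t_{j+1}-t_j)}\prod_{i\in M}g_i(t)\,dt, \tag{13}
$$
*where the finite sum runs over all chains ending at $l$ and all labels.*

The sum may have exponentially many terms. The next result shows that, unless #P problems can be solved in polynomial time, no formula for general $m$ can be as easy to evaluate as the one-family formula.

**Proposition 4.** *When $m$ and $n$ are part of the input, computing the steady-state mean to a number of binary digits given in unary is #P-hard. This holds even for $A=-\gamma I$ with integer $\gamma>0$, triangular resets with entries in $\{0,1\}$, and the same two-stage Erlang law for every family.*

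Both results are proved in Appendix D.

## IV. PROTEIN FLUCTUATIONS WITH GENERAL BURST AND DIVISION TIMES

Generally-distributed times between expression bursts were studied in [11], and random cell-cycle times in [1], [4], [12]. We now allow both at once.

### A. Model formulation

Let $x\ge0$ be a protein level that decays at rate $\gamma>0$. Family 1 consists of bursts $x\mapsto x+U$ with $U>0$. Family 2 consists of divisions, after which the level has mean $x/2$ and variance $bx$. This is the model of [1] without the assumption of Poisson bursts. For $\mu=(x,x^2)^\top$,
$$
A=\begin{bmatrix}-\gamma&0\\0&-2\gamma\end{bmatrix},\quad
J_1=\begin{bmatrix}1&0\\2U&1\end{bmatrix},\quad
R_1=\begin{bmatrix}U\\U^2\end{bmatrix},\quad
J_2=\begin{bmatrix}1/2&0\\b&1/4\end{bmatrix},
$$
and $\hat a=R_2=0$. Since $\theta_i(c)\le0$ for $c\le1$, condition (12) holds for all $f_1$ and $f_2$.

### B. Statistical moments of the protein level

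Let $N_2(s)$ count the divisions in $(0,s]$, and put $\hat f(z)=\langle e^{-zT_2}\rangle$. Define
$$
\Gamma_0(z,c)=\frac{1-\hat f(z)}{z(1-c\hat f(z))},\qquad
\Gamma(z,c)=\frac{1-\lambda_2(1-c)\Gamma_0(z,c)}{z},
$$
$$
\psi(s)=\frac{e^{-\gamma s}}{2\gamma}\left\langle2^{-N_2(s)}\left(1-\frac{3e^{-2\gamma\tau_2(s)}}{4-\hat f(2\gamma)}\right)\right\rangle_p>0.
$$
Appendix E evaluates (13), with the result
$$\overline{\langle x\rangle}=\lambda_1U\,\Gamma(\gamma,\tfrac12), \tag{14}$$
$$
\overline{\langle x^2\rangle}=\lambda_1U^2\Gamma(2\gamma,\tfrac14)
+b\lambda_1\lambda_2U\,\Gamma_0(\gamma,\tfrac12)\Gamma_0(2\gamma,\tfrac14)
+2\lambda_1U^2\int_0^\infty u_1(s)\psi(s)ds. \tag{15}
$$
Thus the mean depends on the burst times only through their rate. Comparing with Poisson bursts of the same rate, the squared coefficient of variation is
$$
CV^2=CV^2_{\rm Poisson}+\overbrace{\frac{2}{\lambda_1\Gamma(\gamma,\frac12)^2}\int_0^\infty\big(u_1(s)-\lambda_1\big)\psi(s)\,ds}^{\text{contribution of burst timing}}. \tag{16}
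$$
The new term does not depend on the burst size $U$ or the partitioning parameter $b$. For two-stage Erlang burst intervals, $u_1(s)=\lambda_1(1-e^{-4\lambda_1s})$. Such bursts therefore give less noise than Poisson bursts, whatever the cell-cycle density.

## V. CONCLUSION

We have extended the steady-state moment formulas of [1] to any number of independent generally-distributed families and to any order. For even orders or nonnegative states, (11) characterizes exponential convergence under regular tails, and convergence itself under the assumptions of Theorem 2(c). We have not proved necessity for irregular tails. Nor do we have a general spectral test when a subsystem is borderline and assumption (i) fails, although the series formula remains exact there in the nonnegative setting of the Remark. Dependence between families is a further open direction.

## APPENDIX

Constants $C$ may change from line to line. Let $N_i(t)$ count the events of family $i$ in $(0,t]$, and let $N=\sum_{i\in M}N_i$. Write $\xi_1<\xi_2<\cdots$ for the merged event times, with $\xi_0=0$.

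### A. Estimates for the timers

First consider one family, with interval law $F$, and drop its index. For $c\ge0$, the measure $U_c=\sum_{r\ge0}c^{r+1}F^{*r}$ is locally finite. Indeed, $F^{*r}[0,t]\le e^{zt}\langle e^{-zT}\rangle^r$, and $\langle e^{-zT}\rangle\to0$ as $z\to\infty$.

Suppose that $\tau\le t$, and let $L$ be the length of the interval that covers $t$. Summing over the last event up to time $t$ gives, for $g\ge0$ and a Borel set $G$,
$$
\langle c^{N(t)}g(\tau(t));\,L\in G\rangle_\tau
=\int_{[0,t-\tau]}U_c(du)\int_0^\infty g(y)\,(f\mathbb 1_G)(y+t-\tau-u)\,dy. \tag{17}
$$
If $\tau>t$, then $N(t)=0$ and $\tau(t)=\tau-t$.

**Lemma 1.** *Let $\beta$ be admissible.*

*(a) For fixed $c\ge1$ and $t$, we have $\langle c^{N(t)}\sup_{u\le t}W(\tau(u))\rangle_\tau\le CW(\tau)$.*

*(b) We have $\int Wp<\infty$ and $\sup_t\langle W(\tau(t))\rangle_\tau\le CW(\tau)$. If $|g|\le W$, then $\langle g(\tau(t))\rangle_\tau\to\int gp$.*

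*Proof.* For $g(y)=e^{\beta y}$, the inner integral in (17) is at most $\int_Ge^{\beta z}f(z)dz$. Also $\tau_i(u)\le\tau_i(t)+t$ for $u\le t$. Independence of the families gives (a).

For (b), the function $\zeta(s)=\int_s^\infty e^{\beta(z-s)}f(z)dz$ is continuous, nonincreasing and integrable. We use the key renewal theorem in the following form [13, Cor. VI.1.3]. If $F$ has a density and mean $1/\lambda$, and $\zeta$ is bounded, integrable and tends to zero, then
$$\sup_{|h|\le\zeta}\Big|U_1*h(t)-\lambda\int_0^\infty h\Big|\to0.$$
By (17), the law of each timer therefore converges to equilibrium in total variation weighted by $e^{\beta y}$, and $U_1*\zeta$ is bounded. Both properties pass to finite products. ∎

Define operators on $X$ by
$$(P_tv)(\tau)=\langle v(\tau(t))\Phi(0,t)\rangle_\tau.$$
For some $c\ge1$, we have $|\Phi(0,u)|\le e^{ct}c^{N(t)}$ whenever $u\le t$. By Lemma 1(a) and the Markov property of the timers, $P_t$ is a locally bounded semigroup. Hence $\omega=\lim t^{-1}\log\|P_t\|$ exists and $\rho(P_t)=e^{\omega t}$ for $t>0$. Moreover, $\|P_t\|\to0$ if and only if $\omega<0$. Write $P_t^{-i}$ and $\omega_{-i}$ for subsystem $M\setminus\{i\}$.

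**Lemma 2.** *Let $\delta(t)=\max_ie^{-\beta_it}\|P_t^{-i}\|$. Then $\delta(t)\le\|P_t\|$. If $\delta(t)\le\frac12$, then $P_t=H+E$, where*
$$\|E\|\le\tfrac12,\qquad \sup_\tau|(Hv)(\tau)|\le C\int|v|\,p. \tag{18}$$
*The operators $H$ and $E$ are obtained by restricting the expectation that defines $P_t$ to complementary events.*

*Proof.* If $\tau_i>t$, family $i$ is silent, so
$$(P_tv)(\tau)=\big(P_t^{-i}[v(\,\cdot\,,\tau_i-t)]\big)(\tau_{-i}).$$
Here $\tau_{-i}$ omits the $i$th entry, and $v$ is extended by zero outside $\mathcal T$. It follows that $|(P_tv)(\tau)|\le\delta(t)\|v\|W(\tau)$ whenever $\max_i\tau_i>t$. Choosing $v(\tau)=v'(\tau_{-i})e^{\beta_i\tau_i}$ gives $\delta(t)\le\|P_t\|$.

For $\ell>0$, let $G_i^\ell=\{z:f_i(z)\le\ell,\ \bar F_i(z)\ge1/\ell\}$. As $\ell\to\infty$, these sets increase to a set of full $f_i$-measure. Define $H$ by restricting to the event that every family fires by time $t$ and that each covering interval $L_i$ lies in $G_i^\ell$.

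For $y,u\ge0$, we have $(f_i\mathbb 1_{G_i^\ell})(y+u)\le\ell^2\bar F_i(y)$. Together with (17) and independence, this gives the bound on $H$.

If $\max_i\tau_i>t$, then $(Ev)(\tau)=(P_tv)(\tau)$, which was bounded above. Otherwise (17) gives
$$|(Ev)(\tau)|\le C\|v\|\sum_i\int_{(G_i^\ell)^c}e^{\beta_iz}f_i(z)dz,$$
with $C$ independent of $\ell$ and $\tau$. This is at most $\|v\|/2$ for large $\ell$. ∎

**Lemma 3.** *For $m\ge1$ and $v\in X$, we have $v=K(s)v$ if and only if $P_tv=e^{st}v$ for all $t\ge0$.*

*Proof.* Replacing $A$ by $A-sI$, we may assume $s=0$. At $t=\min_i\tau_i$ we have $(P_tv)(\tau)=(Kv)(\tau)$, which proves one direction.

Conversely, let $v=Kv$ and $Z(u)=v(\tau(u))\Phi(0,u)$. By (5), $Z$ is constant between events. Given the timer history up to $\xi_{r-1}$, the time $\xi_r$ is known, and $Z(\xi_r)$ has mean $Z(\xi_{r-1})$. Thus $\langle Z(t\wedge\xi_r)\rangle_\tau=v(\tau)$. Let $r\to\infty$, using Lemma 1(a) for domination. ∎

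### B. Proof of Theorem 1

The growth assumption on the resets and the exponential moments of the event counts make $\langle|x(t)|^k\rangle$ finite. By (2) and (3), the mean of $\mu(t)$ given the generally-distributed event times is
$$\Phi(0,t)\mu(x(0))+\eta(0,t), \tag{19}$$
where
$$\eta(s,t)=\int_s^t\Phi(u,t)\hat a\,du+\sum_i\int_{(s,t]}\Phi(u,t)R_i\,N_i(du). \tag{20}$$
The differences $\mu(x)-\mu(x')$ span $\mathbb R^d$. Hence (6) is equivalent to $\omega<0$.

**The criterion.** We prove by induction on $m$ that, for arbitrary matrices, $\omega<0$ is equivalent to (7). For $m=0$, this is the usual test for $e^{At}\to0$.

Apply the induction hypothesis to each subsystem $M\setminus\{i\}$, with $A$ replaced by $A-\beta_iI$. It shows that (7) holds for all proper subsets if and only if
$$\omega_{-i}<\beta_i\qquad\text{for all }i. \tag{21}$$
If $\omega<0$, Lemma 2 gives (21), and Lemma 3 excludes modes of $M$ with $\operatorname{Re}s\ge0$. It remains to show that (21) and $\omega\ge0$ produce such a mode.

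Choose $t>0$ with $\delta(t)\le\frac12$, and write $P_t=H+E$. We claim that $HE^jH$ is compact for every $j\ge0$. The argument is the classical one for bounded kernels [14].

Let $\|v_r\|\le1$. Pass to a subsequence along which $v_r/W$ converges weak-star in $L^\infty(Wp\,d\tau)$. By (18), for each $\tau$ the map $v\mapsto(Hv)(\tau)$ is integration against a bounded matrix function times $p$. So $Hv_r$ converges pointwise and boundedly. By dominated convergence, $E^jHv_r$ converges pointwise and is bounded by $CW$. It therefore converges in $L^1(p)$, and (18) shows that $HE^jHv_r$ converges in $X$. This proves the claim.

In the expansion of $(H+E)^r$, all terms with at least two factors $H$ are compact. The other terms have total norm at most
$$2^{-r}+r\|H\|2^{1-r}, \tag{22}$$
which is below one for large $r$. Since $\rho(P_{rt})\ge1$, the Fredholm alternative gives an eigenvalue of $P_{rt}$ of modulus at least one, with a finite-dimensional eigenspace.

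The commuting operators $P_u$ preserve this eigenspace, so they have a common eigenvector in it, say $P_uv=\chi(u)v$. The function $\chi$ is measurable and multiplicative, and $|\chi(rt)|\ge1$. Thus $\chi(u)=e^{su}$ with $\operatorname{Re}s\ge0$. By Lemma 3, $s$ is a mode of $M$.

**The formula in equilibrium.** Let the timers start from $p$. They then have law $p$ at all times. Events of family $i$ occur at rate $\lambda_i$, and just after such an event the timers have law $p_i$. Averaging (20) gives
$$
\langle\eta(0,t)\rangle_p=\int_0^t\Big[\int(P_uI)\hat a\,p+\sum_i\lambda_i\int(P_uI)R_i\,p_i\Big]du, \tag{23}
$$
where $I$ denotes the constant identity matrix.

If $\omega<0$, the integrand decays exponentially, as does $\langle\Phi(0,t)\rangle_p$. This proves (8), at an exponential rate, with $V=\int_0^\infty P_uI\,du$. Splitting this integral at $u=\min_i\tau_i$ gives (9). The solution of (9) is unique because $0$ is not a mode of $M$.

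**Other initial timers.** With $r=\lfloor t\rfloor$, write
$$\eta(0,t)=\Phi(t-r,t)\,\eta(0,t-r)+\sum_{j=0}^{r-1}\Phi(t-j,t)\,\eta(t-j-1,t-j).$$
The $j$th summand has mean $\langle z_j(\tau(t-j-1))\rangle$, where
$$z_j(\tau)=\big\langle(P_jI)(\tau(1))\,\eta(0,1)\big\rangle_\tau.$$
For $u\le1$ and a suitable $c$, we have $|\eta(0,u)|\le Cc^{N(1)}$. Lemma 1(a) therefore gives $|z_j|\le Ce^{-\epsilon j}W$ for some $\epsilon>0$. In the same way, the first term has mean $O(e^{-\epsilon r})$.

By Lemma 1(b) and dominated convergence, $\langle\eta(0,t)\rangle\to\sum_j\int z_jp$. This limit does not depend on the initial timers, so it equals (8). Finally, $\langle\Phi(0,t)\rangle\to0$ because $\omega<0$. ∎

### C. Proof of Theorem 2

Identify real rows in the block of degree $j$ with forms $q$ of degree $j$. Use the norm $|q|=\max\{|q(x)|:x\in D,\ |x|=1\}$, where $|x|$ is the Euclidean norm if $D=\mathbb R^n$ and the $\ell^1$ norm if $D=\mathbb R^n_+$. Growth rates and spectral radii are unchanged by this choice of norm and by the restriction to real functions. Order forms by their values on $D$. By our assumption, $q_0(x)=|x|^k$ is a form on $D$.

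For fixed event times,
$$(q\Phi^{[j]})(x)=\lim_{y\to\infty}y^{-j}\big\langle q(x(t))\mid\text{event times},\ x(0)=yx\big\rangle.$$
Hence $e^{A^{[k]}t}$ and $J_i^{[k]}$ preserve nonnegative forms. Jensen's inequality in the same formula gives
$$|\Phi^{[j]}|\le|\Phi^{[k]}|^{j/k},\qquad|\Phi^{[k]}|=|q_0\Phi^{[k]}|. \tag{24}$$
On nonnegative forms, the norm is comparable to the average over the unit sphere of $D$, which is a linear functional. So every random nonnegative form satisfies
$$\langle|q|\rangle\le C|\langle q\rangle|. \tag{25}$$

Steps 1–4 concern the block of degree $k$, and we omit its superscript. The unit ball of $X$ is then the order interval $-Wq_0\le v\le Wq_0$. Every positive operator $Q$ therefore has norm $\|Q(Wq_0)\|$. Steps 1–3 use only positivity, so they also apply to subsystems and after a real shift $A\mapsto A-sI$. Put $\bar\Phi(t)=\langle\Phi(0,t)\rangle_p$.

**Step 1: if (21) holds and $\bar\Phi(t)\to0$, then $\omega<0$.** This is clear for $m=0$. Otherwise, fix $t>0$ and $P_t=H+E$ as in Lemma 2. By (18) and (25),
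$$\|P_{t+u}q_0\|\le\tfrac12\|P_uq_0\|+C|\bar\Phi(u)|.$$
Local boundedness then gives $\|P_uq_0\|\to0$. If $\|v\|\le1$, (18) also gives $-Cq_0\le Hv\le Cq_0$. Since $P_{u+t}=P_uE+P_uH$, we obtain
$$\|P_{u+t}\|\le\tfrac12\|P_u\|+C\|P_uq_0\|.$$
Thus $\|P_u\|\to0$.

**Step 2: the growth rate is**
$$\omega=\max_{S\subseteq M}\big(\Lambda_S-\beta(S^c)\big). \tag{26}$$
We use induction on $m$, the case $m=0$ being clear. By the induction hypothesis, the right side equals $\max\{\Lambda_M,\max_i(\omega_{-i}-\beta_i)\}$. This is at most $\omega$, by Lemma 2 and because $\int Wp<\infty$. If a real number $s$ exceeds it, Step 1 applies to $A-sI$ and gives $\omega<s$.

**Step 3: for fixed $\beta$, (11) is equivalent to $\omega<0$.** This is an argument of Datko type [15]. The first inequality in (11) makes $K$ bounded, because
$$\big\langle W(\tau-\tau_i\mathbf 1+T_i\mathbf e_i)\big\rangle=W(\tau)\,e^{-\beta(M)\tau_i}\langle e^{\beta_iT_i}\rangle. \tag{27}$$

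Assume (11). Splitting time at the events and using Tonelli's theorem,
$$\int_0^\infty P_t(Wq_0)\,dt=\sum_{r\ge0}K^rw\le CWq_0,$$
where $w(\tau)=W(\tau)\int_0^{\min_i\tau_i}q_0e^{(A-\beta(M)I)t}dt$ belongs to $X$.

Fix $\tau$ and $x\in D$, and let $\phi(t)\ge0$ be the value at $x$ of the form $(P_t(Wq_0))(\tau)$. Applying $P_s$ to the last inequality gives $\int_s^\infty\phi\le C\phi(s)$. Therefore
$$\int_s^\infty\phi\le Ce^{-s/C}W(\tau)q_0(x).$$
Local boundedness and positivity give $\phi(s)\le C'\phi(s-u)$ for $0\le u\le1\le s$. Integrating over $u$ shows that $\|P_s\|$ decays exponentially.

Conversely, assume $\omega<0$. The term $S=\emptyset$ in (26) gives the first inequality in (11). By Lemma 1(a), the function
$$g(\tau)=\Big\langle\sum_{0<\xi_r\le1}W(\tau(\xi_r))\,q_0\Phi(0,\xi_r)\Big\rangle_\tau$$
belongs to $X$. Grouping the events into unit time intervals,
$$Y\equiv\sum_{r\ge0}K^r(Wq_0)=Wq_0+\sum_{j\ge0}P_jg.$$
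Thus $Wq_0\le Y\le CWq_0$, and $KY=Y-Wq_0\le(1-1/C)Y$. It follows that $\|K^r\|\le C(1-1/C)^r$, so $\rho(K)<1$.

**Step 4: necessity in (b) and (c).** We first record a consequence of Steps 1 and 2.

$(*)$ *If $\bar\Phi(t)\to0$ and $\Lambda_S<\kappa(S^c)$ for every proper $S$, then $\omega<0$ for some admissible $\beta$.*

Indeed, choose an admissible $\beta$ close enough to $\kappa$ that $\Lambda_S<\beta(S^c)$ for every proper $S$. Formula (26) for the subsystems gives (21), and Step 1 applies.

Now suppose that the moments reach a steady state. Taking differences of initial states in (19) gives $\bar\Phi(t)\to0$. If the convergence is exponentially fast, then also $\Lambda_M<0$.

In equilibrium, family $i$ is silent on $(0,t]$ with probability at least $\lambda_i\bar F_i(t+1)$. Positivity and independence give
$$|\bar\Phi(t)|\ge|\bar\Phi_S(t)|\prod_{i\in S^c}\lambda_i\bar F_i(t+1). \tag{28}$$
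For regular tails, this yields $\Lambda_S\le\Lambda_M+\kappa(S^c)\le\kappa(S^c)$ whenever $\kappa(S^c)$ is finite. If it is infinite, then $\Lambda_S<\kappa(S^c)$ automatically. Under exponential convergence, or under assumption (ii), we therefore have $\Lambda_S<\kappa(S^c)$ for all proper $S$. Then $(*)$ and Step 3 give (11).

Under assumption (i), suppose that a borderline set exists, and let $S$ be a minimal one. Then $s=\kappa(S^c)$ is finite, and (28) gives $e^{-st}\bar\Phi_S(t)\to0$. By minimality, $\Lambda_{S'}-s<\kappa(S\setminus S')$ for every $S'\subsetneq S$. Applying $(*)$ to subsystem $S$ with matrix $A-sI$ gives $\Lambda_S<s$, a contradiction. So (ii) holds, and (11) follows.

**Step 5: lower degrees and sufficiency.** Assume (11), so that $\omega^{[k]}<0$. Hölder's inequality, (24), (25) and Lemma 1(b) give
$$
\big\langle W(\tau(t))|\Phi^{[j]}|\big\rangle_\tau
\le\big\langle W(\tau(t))|\Phi^{[k]}|\big\rangle_\tau^{j/k}\big\langle W(\tau(t))\big\rangle_\tau^{1-j/k}
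\le C\|P_t^{[k]}\|^{j/k}W(\tau).
$$
Hence every diagonal block of the full operator $P_1$ has spectral radius below one. Since $P_1$ is block triangular, $\rho(P_1)<1$. Appendix B then gives (7) and all the conclusions of Theorem 1.

Condition (7) for $S=\emptyset$, together with (27), shows that the full operator $K$ is bounded and that $B$ has rows in $X$. At time $\xi_r$, each timer is at most the maximum of its initial value and its first $r$ new intervals. Therefore
$$\langle W(\tau(\xi_r))\rangle_\tau\le W(\tau)\prod_i\big(1+r\langle e^{\beta_iT_i}\rangle\big).$$
Since $(K^rv)(\tau)=\langle v(\tau(\xi_r))\Phi(0,\xi_r)\rangle_\tau$, the same Hölder estimate gives $\rho(K^{[j]})\le\rho(K^{[k]})^{j/k}<1$. Thus $\rho(K)<1$ and $V=\sum_rK^rB$. This proves (a), and with it sufficiency in (b) and (c). ∎

### D. Proofs of Theorem 3 and Proposition 4

*Proof of Theorem 3.* The operator $P_t$ is triangular, so $\omega$ is the largest growth rate of its diagonal entries. The $l$th entry is a positive scalar operator with norm
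$$e^{a_lt}\sup_{\tau\in\mathcal T}\prod_ie^{-\beta_i\tau_i}\big\langle c_{il}^{N_i(t)}e^{\beta_i\tau_i(t)}\big\rangle_{\tau_i}.$$
By (17), each factor is continuous on $(0,t]$ and constant on $(t,\infty)$. The supremum over $\mathcal T$ therefore equals the product of the separate suprema. Each of these is the norm of a one-family semigroup with $A=0$ and $J=c_{il}$.

Apply the one-family criterion (10) after a shift. The growth rate of that semigroup is below a real number $s$ exactly when $s>-\beta_i$ and $c_{il}\langle e^{-sT_i}\rangle<1$. Here we use $|\langle e^{-zT_i}\rangle|\le\langle e^{-T_i\operatorname{Re}z}\rangle$ and the intermediate value theorem. Consequently
$$\omega=\max_l\Big(a_l+\sum_i\max\{\theta_i(c_{il}),-\beta_i\}\Big).$$
Letting each $\beta_i$ approach $\kappa_i$ proves the equivalence with (12).

For (13), put the families in equilibrium on the line. In $\eta(-L,0)$, expand each flow matrix and each reset matrix into its diagonal and strictly triangular parts. The expansion is finite, because every off-diagonal factor raises the index. A term moves from $l_{j-1}$ to $l_j$ at time $t_j$, either through the flow ($\sigma_j=0$) or at an event of family $\sigma_j$. Between moves it collects the diagonal factors.

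For family $i$, the density of having exactly the events $y_1<\dots<y_r$ in $[-L,0]$, with $r\ge1$, is
$$\lambda_i\bar F_i(y_1+L)\,f_i(y_2-y_1)\cdots f_i(y_r-y_{r-1})\,\bar F_i(-y_r).$$
The probability of no event is $\lambda_i\int_L^\infty\bar F_i$. Fix the move times, then sum and integrate over all other events. By independence, this produces $\prod_ig_i(t)$. We obtain (13) with the restriction $t_1>-L$.

To let $L\to\infty$, replace all off-diagonal and forcing entries by their absolute values. The resulting matrices still satisfy (12), so the corresponding expression (23) is bounded in time. Hence all the integrals that occur with nonzero coefficient converge absolutely. ∎

*Proof of Proposition 4.* Computing the permanent of a zero-one matrix is #P-hard [16]. Given such an $m\times m$ matrix $Z$, take $n=m$ and $\dot x=-\gamma x$, with $\gamma=8m^{m+1}$. Let family $i$ make the simultaneous updates
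$$x_j\mapsto x_j+Z_{ji}x_{j-1},\qquad j=1,\dots,m,$$
where $x_0\equiv1$. Give each family the density $4te^{-2t}$, so that $\lambda_i=1$ and $u_i(t)=1-e^{-4t}\le\min\{1,4t\}$. Condition (12) holds because $\theta_i(1)=0$.

For $\overline{\langle x_m\rangle}$, only the chain $0<1<\dots<m$ contributes to (13), and labels $\sigma\in M^m$ have weight $\prod_jZ_{j\sigma_j}$. Use the variables $s_j=t_{j+1}-t_j$. If $\sigma$ is a permutation, then $\prod_ig_i=1$ and the integral is $\gamma^{-m}$. Otherwise some label repeats, so $\prod_ig_i\le4\sum_js_j$ and the integral is at most $4m\gamma^{-m-1}$. Therefore
$$0\le\gamma^m\overline{\langle x_m\rangle}-\operatorname{per}Z\le4m^{m+1}/\gamma=\tfrac12.$$
So $O(m^2\log m)$ binary digits of the mean determine the permanent. ∎

### E. Deriving the protein mean and noise

For $z>0$ and $0\le c\le1$, let $v(y)=\int_0^\infty e^{-zt}\langle c^{N_2(t)}\rangle_{\tau_2=y}\,dt$. Splitting at the first division,
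$$v(y)=\frac{1-e^{-zy}}z+ce^{-zy}\langle v(T_2)\rangle.$$
Solving this equation gives
$$\langle v(T_2)\rangle=\Gamma_0(z,c),\qquad v(y)=\frac1z\Big(1-\frac{(1-c)e^{-zy}}{1-c\hat f(z)}\Big).$$
The equilibrium average of $v$ is $\Gamma(z,c)$.

In (13), the mean has the single chain $0<1$ with label 1, which gives (14). The second moment has three contributions.

- The chain $0<2$ with label 1 has weight $U^2$. It gives the first term of (15).
- The chain $0<1<2$ with labels $(1,2)$ has weight $Ub$. Given a division at $t_2$, the earlier and later divisions form independent renewal processes. This gives the second term.
- The chain $0<1<2$ with labels $(1,1)$ has weight $2U^2$, and $g_1=\lambda_1u_1(s)$ with $s=t_2-t_1$. Integrating over the time after the second burst gives $v(\tau_2(s))$ with $(z,c)=(2\gamma,\frac14)$. This gives the last term.

Setting $u_1\equiv\lambda_1$ in (15) gives the Poisson case, and subtracting yields (16).
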